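\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short stability proof based on momentum balance for approximation-free suspension control with the bioinspired reference model in its working range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An uncertain active suspension can track a bioinspired reference model without function approximators, using the controller of Hu, Wen, Yin, Tan and Pan. However, their stability proof needs three Lyapunov estimates, a separate stability lemma for the reference model, and a condition comparing the real and virtual controls. This paper gives a shorter proof, in which the momentum balance of the vehicle bounds the whole state before the control force is estimated. The setting is the original one: the suspension forces are continuous, the tire is damped, the road height and its rate are bounded, the initial errors satisfy the prescribed bounds, and the reference displacement stays in its working range. The condition on the controls and the assumed bounds on the wheel acceleration and suspension forces are removed. Finally, in the same setting, the acceleration tracking error is shown to become arbitrarily small as one performance bound is tightened, and an example shows that the working range cannot be omitted.
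\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} active suspension has to isolate the vehicle body from the road although the payload and the spring and damper characteristics are poorly known. Prescribed performance control suits this task. It was introduced by Bechlioulis and Rovithakis \cite{BR08}, who confined the tracking error by a prescribed performance function (PPF). In Ref.~\cite{BR14}, they removed the function approximators and established what is now the usual method of proof: the transformed errors are bounded one after another along a maximal solution, which must then be global. The related funnel control \cite{IRS02,BIR21} treats systems whose internal dynamics map bounded signals to bounded signals.

The signal to be tracked can be generated by a nonlinear vibration isolator. Pan et al.~\cite{PJSG18} used a bioinspired linkage for this purpose, together with adaptive control. In Ref.~\cite{Hu22}, Hu et al.\ combined such a reference model with a three-step approximation-free controller. Their main result, Theorem~1, asserts that the three transformed errors remain bounded, so that the tracking error and the body acceleration approach residual sets. Their proof, which appears to be the only one available, follows Ref.~\cite{BR14}. However, the third error of this controller is not a further link in a chain of integrators, because the control force acts directly on both the second and the third error. Thus, their Lyapunov estimate of the second error requires the condition $|u|>|u_1+u_2|$ and a discussion of signs. Besides, the reference model is handled by a quoted lemma that presupposes a bounded wheel acceleration, which itself depends on the control force.

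This paper makes two contributions. Firstly, the theorem is proved without a differential estimate of the second error and without the lemma on the reference model. The sum of the two equations of motion contains neither the control force nor the unknown forces. It leads to a bound on the whole state, and the second transformed error is then bounded by one subtraction. Secondly, the shorter proof needs fewer hypotheses. The condition $|u|>|u_1+u_2|$ and the bounds on the wheel acceleration and suspension forces are dropped. The damped tire, the bounded road, the initial condition and the working range of the reference displacement are retained from Ref.~\cite{Hu22}.

The individual tools are known. The summed equation underlies the invariant properties of Hedrick and Butsuen \cite{HB90}. The zero dynamics associated with suspension travel were discussed in Ref.~\cite{LK97}, and bounding internal states by the output is standard in funnel control \cite{IRS02,BIR21}. The estimate of the first error and the continuation argument come from Refs.~\cite{BR14,Hu22}. What is new is the use of the summed equation to bound the reference velocity and the second transformed error together.

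Section~II presents the models and assumptions. Section~III recalls the controller, proves the theorem and examines the residual sets. Section~IV concludes, and the Appendix discusses the working range.

\section{Problem formulation}
Let $x_1,x_2$ be the displacement and velocity of the sprung mass $m_s$, and let $x_3,x_4$ be those of the unsprung mass $m_u$. With the road height $z_r$ and the tire deflection $d=x_3-z_r$, the suspension system is
\begin{equation}\label{plant}
\begin{aligned}
\dot x_1&=x_2, & m_s\dot x_2&=\chi+u,\\
\dot x_3&=x_4, & m_u\dot x_4&=-\chi-u-k_td-c_t\dot d,
\end{aligned}
\end{equation}
where $u$ is the control force, $k_t$ and $c_t$ are the tire coefficients, and $\chi=-F_s(x_1,x_3)-F_d(x_2,x_4)$ collects the unknown spring and damper forces.

\begin{assumption}\label{a1}
The constants $m_s,m_u,k_t,c_t$ are positive, and the functions $F_s,F_d$ are continuous.
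\end{assumption}

\begin{assumption}\label{a2}
The road height $z_r$ is bounded and has bounded rate, that is, it is Lipschitz.
\end{assumption}

The bioinspired reference model has relative displacement $y_1$ and relative velocity $y_2$, and it is driven by the wheel acceleration $\dot x_4$. In terms of the absolute velocity $w=x_4+y_2$ of its mass $M$, equation (8) of Ref.~\cite{Hu22} reads
\begin{equation}\label{ref}
\dot y_1=y_2,\qquad M\dot w=-f(y_1)-c(y_1)y_2 ,
\end{equation}
where
\begin{align*}
f&=k_vy_1+k_h(L_1\cos\theta_1+L_2\cos\theta_2-\sigma_1-\sigma_2)\,vh,\\
c&=\mu_1+\mu_2n_xh,\qquad h=1/(2\sigma_1)+1/(2\sigma_2),\\
v&=L_1\sin\theta_1+y_1/2,\qquad \sigma_j=(L_j^2-v^2)^{1/2}.
\end{align*}
All constants are positive, $L_1<L_2$ and $\theta_1<\pi/2$. The model is defined on the bounded open interval $I=\{y_1:|v|<L_1\}$. On this interval, $f$ and $c$ are smooth and $c\ge\mu_1>0$. The proof of the theorem uses no other property of these functions.

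\begin{assumption}[working range]\label{a3}
As long as the solution exists, $y_1$ lies in a fixed compact interval $J\subset I$.
\end{assumption}

\begin{remark}
Assumption~\ref{a3} belongs to the original setting. Lemma~1 of Ref.~\cite{Hu22}, on which the original proof rests, defines the state of the reference model by
\[
|y_1|<\min\{L_1\sin\theta_1,\ L_1(1-\sin\theta_1)\},\qquad y_2\in\mathbb R .
\]
The closure of this range of $y_1$ is one admissible $J$. Neither the conclusion of that lemma nor its hypothesis on $\dot x_4$ is used here. The Appendix shows that the theorem is false if the range is unrestricted.
\end{remark}

\section{Approximation-free controller and stability analysis}
The analysis needs the standard existence theorem, one notation and one elementary estimate.

\begin{proposition}[{\cite[Sec.~I.5]{Hale}}]\label{ode}
Let $D\subset\mathbb R\times\mathbb R^n$ be open. Let $\psi:D\to\mathbb R^n$ be locally bounded, measurable in $t$ and continuous in $\eta$. If $(0,\eta^0)\in D$, then $\dot\eta=\psi(t,\eta)$, $\eta(0)=\eta^0$, has a maximal locally absolutely continuous solution on some interval $[0,\tau)$. The graph of a maximal solution with $\tau<\infty$ is not contained in any compact subset of $D$.
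\end{proposition}

\begin{definition}\label{def}
A signal on $[0,\tau)$ is written $O(1)$ if it is bounded and, when $\tau=\infty$, the upper limit of its magnitude is at most a constant independent of the initial state. This constant may depend on the two models, the controller parameters, the road bounds and $J$.
\end{definition}

Sums and products of $O(1)$ signals are $O(1)$, and so are their images under continuous functions on $\mathbb R^n$.

\begin{lemma}\label{lem}
Let $a$ and $b$ be continuous, and let $b=O(1)$.

(a) If $\dot s=-a(t)(s-b(t))$ and $a(t)\ge a_0>0$, then $s=O(1)$, and for $t\ge t_0$
\begin{equation}\label{voc}
|s(t)|\le e^{-a_0(t-t_0)}|s(t_0)|+\sup_{[t_0,t]}|b| .
\end{equation}

(b) If $\dot\eta=A\eta+b(t)$ with a fixed Hurwitz matrix $A$, then $\eta=O(1)$.
\end{lemma}

\begin{proof}
In the variation of constants formula for $s(t)$, the value $b(t')$ has the positive weight $a(t')\exp(-\int_{t'}^ta)$, whose integral over $[t_0,t]$ is at most $1$. This gives \eqref{voc}. Since $\|e^{At}\|$ decays exponentially, $\eta$ satisfies an estimate of the same form, up to a constant factor. Taking $t_0=0$ gives boundedness, and taking $t_0$ large gives the upper limit.
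\end{proof}

\subsection{Prescribed performance function}
For $i=1,2,3$, choose $\rho_{i0}>\rho_{i\infty}>0$ and positive constants $l_i,k_i,\delta_{Li},\delta_{Ui}$. The PPF is $\rho_i(t)=(\rho_{i0}-\rho_{i\infty})e^{-l_it}+\rho_{i\infty}$. An error $e_i$ satisfying
\begin{equation}\label{funnel}
-\delta_{Li}\rho_i(t)<e_i<\delta_{Ui}\rho_i(t)
\end{equation}
is normalized and transformed by
\[
\xi_i=\frac{e_i}{\rho_i},\qquad
\varepsilon_i=\ln\frac{\delta_{Li}+\xi_i}{\delta_{Ui}-\xi_i}.
\]
Differentiation gives
\begin{equation}\label{eps}
\dot\varepsilon_i=r_i(\dot e_i-\xi_i\dot\rho_i),\qquad
r_i=\frac{2+2\cosh\varepsilon_i}{(\delta_{Li}+\delta_{Ui})\rho_i}.
\end{equation}
Since $\rho_i\le\rho_{i0}$, each $r_i$ has a positive lower bound.

\subsection{Main theorem and proof}
The controller (13)--(18) of Ref.~\cite{Hu22} has three steps:
\begin{equation}\label{ctrl}
\begin{aligned}
&\textbf{Step 1:} & e_1&=x_1-x_3-y_1, & u_1&=-k_1\varepsilon_1,\\
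&\textbf{Step 2:} & e_2&=x_2-w-u_1, & u_2&=-m_sk_2\varepsilon_2,\\
&\textbf{Step 3:} & e_3&=x_2-u_2, & u&=-m_sk_3\varepsilon_3.
\end{aligned}
\end{equation}
The products $m_sk_2$ and $m_sk_3$ are arbitrary positive gains, so $m_s$ need not be known.

Let $D$ be the open set of points $(t,x,y)$ at which $y_1\in I$ and \eqref{funnel} holds successively for $i=1,2,3$. With $z_r$ extended as a constant to $t<0$, Proposition~\ref{ode} applies on $D$ to the closed loop \eqref{plant}, \eqref{ref}, \eqref{ctrl}. Hence a maximal solution starts from every initial state that satisfies these inequalities.

\begin{theorem}\label{main}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Let \eqref{funnel} hold at $t=0$ for $i=1,2,3$, which is the case if $|e_i(0)|<\min\{\delta_{Li},\delta_{Ui}\}\rho_{i0}$. Then every maximal closed-loop solution that satisfies Assumption~\ref{a3} has the following properties.
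\begin{enumerate}
\item It exists for all $t\ge0$. The transformed errors $\varepsilon_1,\varepsilon_2,\varepsilon_3$, the states $x,y$ and the controls $u_1,u_2,u$ are bounded.
\item Each $\xi_i$ stays in a compact subinterval of $(-\delta_{Li},\delta_{Ui})$. Hence \eqref{funnel} always holds, and $e_i$ converges exponentially to the residual set $[-\delta_{Li}\rho_{i\infty},\delta_{Ui}\rho_{i\infty}]$.
\item The body acceleration $\dot x_2$ is bounded and converges to a residual set $[-R,R]$, where $R$ is independent of the initial state.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $[0,\tau)$ be the interval of existence. By the definition of $D$ and Assumption~\ref{a3}, the signals $\xi_i$, $e_i$, $y_1$, $f(y_1)$ and $c(y_1)$ are $O(1)$. So are $1/\rho_i$ and $\dot\rho_i$.

\textbf{Phase A (first error).} Since $\dot e_1=x_2-w=e_2-k_1\varepsilon_1$, equation \eqref{eps} becomes
\begin{equation}\label{first}
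\dot\varepsilon_1=-r_1(k_1\varepsilon_1-e_2+\xi_1\dot\rho_1).
\end{equation}
Lemma~\ref{lem}(a) gives $\varepsilon_1=O(1)$. Then $r_1$ and the right side of \eqref{first} are $O(1)$ as well, so
\begin{equation}\label{A}
x_2-w=O(1),\qquad \dot u_1=O(1).
\end{equation}

\textbf{Phase B (state and second error).} Put
\[
m=m_s+m_u,\qquad q=m_sx_1+m_ux_3,\qquad p=\dot q+c_td .
\]
Adding the two force equations in \eqref{plant} gives $\dot p=-k_td$. Since $x_1-x_3=e_1+y_1=O(1)$, each of $x_1$, $x_3$ and $d$ equals $q/m+O(1)$. Therefore
\[
\begin{bmatrix}\dot q\\ \dot p\end{bmatrix}
=\begin{bmatrix}-c_t/m&1\\-k_t/m&0\end{bmatrix}
\begin{bmatrix}q\\ p\end{bmatrix}+O(1).
\]
The matrix has negative trace and positive determinant, so it is Hurwitz. By Lemma~\ref{lem}(b), $q$ and $p$ are $O(1)$, and hence so are $x_1$, $x_3$ and $\dot q=m_sx_2+m_ux_4$. From $y_2=w-x_4$ and \eqref{A},
\begin{equation}\label{y2}
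m_uy_2=mw+m_s(x_2-w)-\dot q=mw+O(1).
\end{equation}
Because $c\ge\mu_1$, substitution in \eqref{ref} gives
\[
\dot w=-\frac{m\,c(y_1)}{m_uM}\bigl(w+O(1)\bigr),
\]
and $w=O(1)$ by Lemma~\ref{lem}(a). By \eqref{A} and \eqref{y2}, the velocities $x_2$, $y_2$ and $x_4=w-y_2$ are $O(1)$. Thus the whole state is $O(1)$, and so are $\chi$ and $\dot w$. The definition of $e_3$ now yields
\begin{equation}\label{second}
m_sk_2\varepsilon_2=e_3-x_2=O(1).
\end{equation}

\textbf{Phase C (third error).} Put $\kappa=m_sk_2r_2>0$. By \eqref{eps} and \eqref{ctrl},
\[
\dot e_3=\dot x_2+\kappa(\dot x_2-\dot w-\dot u_1-\xi_2\dot\rho_2).
\]
Inserting $\dot x_2=\chi/m_s-k_3\varepsilon_3$, one obtains
\begin{align}
\dot\varepsilon_3&=-r_3(1+\kappa)(k_3\varepsilon_3-\chi/m_s+\beta),\label{third}\\
\beta&=\frac{\kappa(\dot w+\dot u_1+\xi_2\dot\rho_2)+\xi_3\dot\rho_3}{1+\kappa}.\label{beta}
\end{align}
Here $\beta$ is a convex combination of two $O(1)$ signals. Lemma~\ref{lem}(a) gives $\varepsilon_3=O(1)$, so $u$ and $\dot x_2$ are $O(1)$.

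Since $\varepsilon_i$ is bounded, $\xi_i$ stays in a compact subinterval of $(-\delta_{Li},\delta_{Ui})$. Moreover, the state is bounded and $y_1\in J$. If $\tau$ were finite, the graph of the solution would lie in a compact subset of $D$, contrary to Proposition~\ref{ode}. Hence $\tau=\infty$, and all three assertions follow.
\end{proof}

\begin{remark}
Equation \eqref{second} replaces the second Lyapunov estimate of Ref.~\cite{Hu22}, the sign discussion in Remark~4 there, and the condition $|u|>|u_1+u_2|$. That condition prevents the control force from ever changing sign. The original proof also infers that $\dot u_2$ is bounded because $u_2$ is bounded and continuous, which does not follow. Phase~C needs no such bound: the part of $\dot u_2$ that contains $u$ has the stabilizing sign and only produces the factor $1+\kappa$ in \eqref{third}.
\end{remark}

\subsection{Residual set analysis}
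The residual sets of the errors $e_i$ are chosen by the designer. For the acceleration, Ref.~\cite{Hu22} speaks of a small residual set without giving its size, and the argument there addresses only boundedness. Theorem~\ref{main} already covers that conclusion. The following supplement gives a precise meaning to smallness, by comparing $\dot x_2$ with the acceleration $\dot w$ of the reference mass.

\begin{corollary}
Fix the two models, the road bounds, $J$, and all controller parameters except $\lambda=\rho_{2\infty}\in(0,\rho_{20})$. There is a function $\gamma$, with $\gamma(\lambda)\to0$ as $\lambda\to0$, such that every solution covered by Theorem~\ref{main} satisfies
\[
\limsup_{t\to\infty}|\dot x_2-\dot w|\le\gamma(\lambda).
\]
\end{corollary}

\begin{proof}
Below, $C$ denotes positive constants independent of $\lambda$ and of the solution, and all estimates hold for sufficiently large $t$.

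The bounds on $r_1$, the state, $\dot w$ and $\varepsilon_3$ in the preceding proof involve $\rho_2$ only through $\rho_2\le\rho_{20}$ and $|\dot\rho_2|\le l_2\rho_{20}$. These signals are therefore bounded by $C$. By \eqref{plant}, \eqref{ref} and Assumption~\ref{a2}, so is the derivative of the state. The signal $\phi=\chi/m_s-\dot w$ is a fixed continuous function of the state, which eventually lies in a fixed compact set with $y_1\in J$. Hence $\phi$ eventually has a modulus of continuity $\omega$ in time that is independent of $\lambda$ and of the solution.

For large $t$, one has $\rho_2\le2\lambda$ and $|\dot\rho_i|\le\lambda$. Applying \eqref{voc} to \eqref{first} gives $|\varepsilon_1|\le C\lambda$, and then \eqref{first} gives $|\dot u_1|\le C\lambda$. Also $\kappa\ge1/(C\lambda)$ by \eqref{eps}. Thus $|\beta-\dot w|\le C\lambda$ by \eqref{beta}. By \eqref{third}, the signal $s=k_3\varepsilon_3$ satisfies
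\[
\dot s=-a(s-\phi+\beta-\dot w),\qquad a=k_3r_3(1+\kappa)\ge\frac1{C\lambda}.
\]
Fix a large $t$ and apply \eqref{voc} to $s(\cdot)-\phi(t)$ on $[t-\sqrt\lambda,t]$. Since $\dot x_2-\dot w=\phi-s$, the result is
\[
|\dot x_2(t)-\dot w(t)|\le Ce^{-1/(C\sqrt\lambda)}+\omega(\sqrt\lambda)+C\lambda .
\]
The right side is the required $\gamma(\lambda)$.
\end{proof}

\section{Conclusion}
The stability theorem of Ref.~\cite{Hu22} was proved by variation of constants and the momentum balance of the vehicle. Firstly, bounding the state before the control force made the second transformed error an algebraic consequence, and made a separate stability lemma for the reference model unnecessary. Secondly, the condition on the controls and the assumed bounds on the wheel acceleration and suspension forces were removed. As in the original work, the reference displacement is assumed to stay in its working range. Conditions on the road and the initial state that ensure this were not studied here.

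\appendices
\section{Reference model's working range analysis}
The following example is not needed for the proof of Theorem~\ref{main}. It shows that, without Assumption~\ref{a3}, a solution can cease to exist in finite time while the other hypotheses of Ref.~\cite{Hu22} hold throughout its interval of existence.

Take $F_s=F_d=0$, $z_r=0$, $\delta_{Li}=\delta_{Ui}=1$ and any fixed gains. For $V\ge1$, take $\rho_i=V(1+e^{-t})$ and $x_2(0)=y_2(0)=V$, with all other initial states zero. Then $(\xi_1,\xi_2,\xi_3)=(0,0,1/2)$ at $t=0$. Let $[0,T)$ be the largest initial subinterval of $[0,\tau)$ on which
\begin{equation}\label{boot}
y_2>V/2,\qquad |x_4|<1,\qquad \max_i|\xi_i|<3/4 .
\end{equation}
Below, $C$ denotes constants independent of $V$.

On $[0,T)$, the displacement $y_1$ increases and stays below the endpoint $y^*=2L_1(1-\sin\theta_1)$ of $I$, so $T\le2y^*/V$. Moreover, $|\varepsilon_i|\le\ln7$ and $|x_3|\le T$. Thus $u_1$, $u_2$, $u$, $\dot x_2$ and $\dot x_4$ are bounded by $C$, and $|x_2-V|+|x_4|\le C/V$.

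Since $\sigma_1^2=(L_1+v)(y^*-y_1)/2$, the functions $f$ and $c$ are integrable on $[0,y^*)$. Integrating \eqref{ref} with $dt=dy_1/y_2$ gives
\[
M|w-V|\le\int_0^{y^*}\Bigl(\frac{2|f|}{V}+c\Bigr)dy_1\le C .
\]
Consequently, $y_2-V$, $\dot e_1=x_2-w$, $e_1$, $e_2$ and $e_3-V$ are bounded by $C$. Therefore, as $V\to\infty$,
\[
(y_2/V,\ x_4,\ \xi_1,\ \xi_2,\ \xi_3)\to(1,\ 0,\ 0,\ 0,\ 1/2)
\]
uniformly on $[0,T)$. For large $V$, the inequalities \eqref{boot} hold with a margin, which forces $\tau=T<\infty$.

Finally, $|u|\to m_sk_3\ln3$ and $u_1+u_2\to0$ uniformly, so $|u|>|u_1+u_2|$ on $[0,\tau)$ for large $V$. The disturbance hypothesis in Lemma~1 of Ref.~\cite{Hu22} has the form $|\dot x_4|<\delta\le\alpha\|y\|$, with a fixed $\alpha>0$. It also holds for large $V$ with $\delta=C+1$, because $|\dot x_4|\le C$ and $\|y\|>V/2$.

\end{document}
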